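# The price of uniformity when differences are bounded with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kutin (2002) extended McDiarmid's inequality to functions whose differences are small only with high probability, in order to treat algorithms that are not uniformly stable. We determine how far this class goes beyond McDiarmid's.

Suppose a statistic with values in $[-1,1]$ has differences at most $\lambda/m$, except with probability $\exp(-Km)$, under every i.i.d. law. Then one function with differences $O(\lambda+K^{-1}\ln\lambda)/m$ everywhere agrees with it with high probability under every law. Our main theorem shows that this is optimal up to a constant factor when $\lambda\ge\ln^4(1/K)$. In particular, a statistic can have differences $m^{-0.99}$ outside an event of polynomially small probability, while every approximation to it has differences of constant size. We also show that the sample size used by the bootstrap to restore uniform stability cannot be improved in general, and we separate random differential privacy from differential privacy. The construction is based on verifiable secret sharing.

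## 1 Introduction

Is a function whose differences are almost always small just a perturbation of one whose differences are always small? The question arises from the method of bounded differences.

**Definition 1.1** A *statistic* is a function $X\colon Z^m\to\mathbb R$. It is *uniformly difference-bounded by* $c$ if changing one coordinate never changes $X$ by more than $c$.

**Theorem 1.2 (McDiarmid [16])** *If the coordinates are independent and $X$ is uniformly difference-bounded by $c$, then, for $\tau>0$,*
$$\Pr(X-\mathbf E X\ge\tau)\le\exp\left(-\frac{2\tau^2}{mc^2}\right).$$

Bousquet and Elisseeff [3] derived generalization bounds for uniformly stable algorithms from this inequality. To reach more algorithms, Kutin [14] proved similar inequalities under two weaker hypotheses, which underlie the almost-everywhere stability of Kutin and Niyogi [15].

**Definition 1.3 (Kutin [14])** Let $X$ be uniformly difference-bounded by $b$, let $P$ be a distribution on $Z$, and let $\xi\sim P^m$.

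- $X$ is *strongly difference-bounded by* $(b,c,\delta)$ if, with probability at least $1-\delta$, no change to a single coordinate of $\xi$ moves $X$ by more than $c$.
- $X$ is *weakly difference-bounded by* $(b,c,\delta)$ if, for each $j$, redrawing $\xi_j$ from $P$ moves $X$ by more than $c$ with probability at most $\delta$.

Later work on typical differences includes that of Warnke [23] and Combes [10]. Some results suggest that the relaxation adds little. Combes argues by replacing the function with a uniformly difference-bounded one. For the uniform measure on $\{0,1\}^m$, the Lipschitz testing theorem of Chakrabarty and Seshadhri [8] shows that a weakly difference-bounded function agrees, outside probability $O(m\delta)$, with one that is uniformly difference-bounded by the same $c$. See [7] for other product measures.

These repairs depend on the distribution. That is harmless inside a proof, but an algorithm does not know $P$. To turn an almost-everywhere stable algorithm into a uniformly stable one, we need a single repair that serves every $P$.

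**Definition 1.4** A statistic is *universally* strongly (or weakly) difference-bounded by $(b,c,\delta)$ if Definition 1.3 holds with these parameters for every $P$.

**Note 1.5** Throughout, $Z$ is countable and $m\ge2$. We write $C$ for a sufficiently large absolute constant. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $C$. The parameters $\lambda$ and $K$ may depend on $m$.

Our first two theorems give the cost of a single repair.

**Theorem 1.6** *Let $X$ be universally weakly difference-bounded by $(b,\lambda/m,\exp(-Km))$. There is a statistic $Y$, uniformly difference-bounded by $\lambda'/m$, such that under every $P$,*
$$\Pr(X\ne Y)\le148m^4\exp(-Km/2).$$
*We may take $\lambda'=2\lambda+4\lambda/K$. If $|X|\le1$ and $\lambda\ge e$, we may take*
$$\lambda'=2\lambda+\frac{8\ln\lambda}{K}.$$

**Theorem 1.7** *Let $(C\ln m)/m\le K\le1/C$ and $\ln^4(1/K)\le\lambda\le m$. There are a finite set $Z$ and a symmetric $X\colon Z^m\to[-1,1]$, universally strongly difference-bounded by $(2,\lambda/m,\exp(-Km))$, with the following property. If $Y$ is uniformly difference-bounded by $\lambda'/m$ and $\Pr(|X-Y|\le1/2)\ge3/4$ under every $P$, then*
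$$\lambda'\ge\frac1C\left(\lambda+\frac{\ln\lambda}{K}\right).$$

**Remark 1.8** The upper bound assumes the weak condition and gives exact agreement. The lower bound satisfies the strong condition and excludes even rough agreement.

For example, take $\delta=m^{-a}$ with a constant $a\ge C$, and $\lambda=m^{0.01}$. Under every distribution, with probability at least $1-m^{-a}$, all differences of $X$ at the sample are at most $m^{-0.99}$. Yet every approximation has a difference of size $\Omega(1/a)$. The same effect occurs in Kutin's regime of constant $K$: with $\lambda=\ln^4(1/K)$, the ratio $\lambda'/\lambda$ is $K^{-1+o(1)}$ as $K\to0$.

One can instead pay for uniformity with more data. Write $\mu(P)=\mathbf E_{P^m}X$. The *bootstrap mean* of $X$ on $N$ points is the expected value of $X$ on $m$ draws, with replacement, from those points.

**Theorem 1.9** *Let $X$ be universally weakly difference-bounded by $(b,1/m,\delta)$, with $74m^4b\delta\le1$. If $N\ge4m/\epsilon$, the bootstrap mean $Y$ on $N$ points is uniformly difference-bounded by $2/N$, and under every $P$,*
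$$\Pr(|Y-\mu(P)|>\epsilon)\le2\exp(-\epsilon m/2).$$

**Theorem 1.10** *Let $0<\epsilon\le1/C$, let $d$ be an integer with $2\le d\le\lceil\ln(1/\epsilon)\rceil$, and suppose $\epsilon^dm\ge C$. There is a symmetric statistic $X$, universally strongly difference-bounded by $(1,1/m,\exp(-\epsilon^dm))$, with the following property. If $Y\colon Z^N\to\mathbb R$ is uniformly difference-bounded by $\Lambda/N$, where $\Lambda\ge1$, and $\Pr(|Y-\mu(P)|\le\epsilon)\ge2/3$ under every $P$, then*
$$N\ge\frac{m}{C\epsilon}\left(\frac\epsilon\Lambda\right)^{1/d}.$$

**Remark 1.11** With $d=\lceil\ln(1/\epsilon)\rceil$ and $m$ large, this gives $N=\Omega(m/\epsilon)$, even for $\Lambda=1/\epsilon$. So no general method improves on the sample size of Theorem 1.9 by more than a constant factor. With $d=2$, constant $\Lambda$, and $\epsilon$ of order $\sqrt{(\ln m)/m}$, it gives $N\ge m^{5/4-o(1)}$.

The closest separations we know compare adversaries who corrupt a distribution with adversaries who corrupt a sample. They are due to Canonne, Hopkins, Li, Liu and Narayanan [6] and to Blanc and Valiant [2]. They do not require the statistic to be stable under all but a tiny fraction of one-point changes, which is the main difficulty here. Chakraborty, Luo and Barber [9] study the statistical cost of stability in specific estimation problems. The generalization bounds available once uniform stability holds are given in [11, 4, 17].

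Our construction uses Shamir's secret sharing [20], the bivariate verification of Ben-Or, Goldwasser and Wigderson [1], and the general access structures of Ito, Saito and Nishizeki [13]. It tests uniformity by counting coincidences, as in Paninski [18]. The upper bounds use the familiar stabilizing effect of resampling [5, 21, 22].

Section 2 collects the tools. Section 3 proves the upper bounds and Section 4 proves the lower bounds, each from a more general statement. Section 5 gives consequences for privacy and learning, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Prescribed coordinates

**Lemma 2.1** *Let $X$ be universally weakly difference-bounded by $(b,c,\delta)$. Fix a distribution $P$, indices $j\ne l$, and points $z,z',y\in Z$. Put $y$ in coordinate $l$, and draw the coordinates other than $j,l$ independently from $P$. Then changing coordinate $j$ from $z$ to $z'$ moves $X$ by more than $c$ with probability at most $74m^3\delta$.*

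**Proof:** Apply the hypothesis to the mixture that gives weight $1-1/m$ to $P$ and weight $1/(3m)$ to each of $z,z',y$. The $m+1$ draws in Definition 1.3 come from the components prescribed in the lemma with probability
$$(1-1/m)^{m-2}(3m)^{-3}\ge\frac1{74m^3}.\qquad\blacksquare$$

### 2.2 Poisson samples

A *Poisson sample* is an i.i.d. sample whose size is Poisson with mean $m$. Disjoint subsets of $Z$ receive independent Poisson numbers of its points.

**Lemma 2.2** *Suppose an event is preserved by adding sample points, or is preserved by removing them. Its probability for a sample of size $m$ is at most twice its probability for a Poisson sample.*

**Proof:** The probability is monotone in the sample size, and $m$ is a median of the Poisson distribution with mean $m$. ■

**Lemma 2.3** *If $V$ is a sum of independent indicators and $\mathbf EV\ge\nu\ge1$, then $\Pr(V\le2)\le3\nu^2e^{-\nu}$.*

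**Proof:** We have $\Pr(V\le2)\le\nu^2\,\mathbf E\nu^{-V}\le\nu^2\exp(-(1-1/\nu)\nu)$. ■

### 2.3 Repeated values

The number of *repeats* in a list is its length minus its number of distinct entries. Let $\operatorname{rep}(w)$ be the expected number of repeats among $m$ draws from a distribution $w$.

**Lemma 2.4** *Let $t\ge3m$ be an integer and let $q=m/t$.*

1. *If some set of at most $t$ values has mass at least $1/2$, then $\operatorname{rep}(w)\ge mq/32$.*
2. *If $w$ is a distribution on a set of $t$ elements and $\bar w$ is uniform on that set, then*
$$\operatorname{rep}(w)-\operatorname{rep}(\bar w)\ge\frac{mq}{8}\Big(\sum_x(1/t-w_x)_+\Big)^2.$$

**Proof:** We have $\operatorname{rep}(w)=\sum_x\psi(w_x)$, where $\psi(a)=ma-1+(1-a)^m$. This function is convex and increasing on $[0,1]$, with $\psi(0)=\psi'(0)=0$ and $\psi''\ge m^2/4$ on $[0,1/t]$.

For Part 1, Jensen's inequality gives $\operatorname{rep}(w)\ge t\psi(1/(2t))\ge m^2/(32t)$.

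For Part 2, subtract from $\psi$ its tangent at $1/t$. Since $\sum_x(w_x-1/t)=0$, the left side is at least $(m^2/8)\sum_x(1/t-w_x)_+^2$. Now apply the Cauchy–Schwarz inequality. ■

### 2.4 Secret sharing

Fix integers $n\ge1$ and $r\ge2$. A *cell* is a pair $x=(v,i)\in[n]\times[2r]$, and $v$ is its *row*. There are $t=2rn$ cells. Fix a nonempty family $\mathcal G$ of subsets of $[n]$, called *committees*, and a prime field $\mathbb F$ with more than $m^2+t$ elements.

**Definition 2.5** A *sharing* $u$ consists of a *secret* $u_\Gamma\in\mathbb F$ for each committee $\Gamma$, and a vector $u_x=(u_{x,\Gamma})_{\Gamma\ni v}$ over $\mathbb F$ for each cell $x=(v,i)$. We require that, whenever $v\in\Gamma$, some polynomial of degree less than $r$ takes the value $u_\Gamma$ at $0$ and the value $u_{(v,i),\Gamma}$ at each $i\in[2r]$.

The sharings form a vector space over $\mathbb F$.

**Lemma 2.6**

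1. *For distinct cells $x_1,\dots,x_r$ in row $v$, there are coefficients $g_1,\dots,g_r$ such that $u_\Gamma=\sum_jg_ju_{x_j,\Gamma}$ for every sharing $u$ and every $\Gamma\ni v$.*
2. *If a set $J$ of cells has fewer than $r$ cells in each row of $\Gamma$, there is a sharing $u^\circ$ with $u^\circ_\Gamma=1$, all other secrets zero, and $u^\circ_x=0$ for $x\in J$.*

**Proof:** Part 1 is Lagrange interpolation. For Part 2, use the polynomial $\prod_{i:(v,i)\in J}(1-T/i)$ for each pair $(\Gamma,v)$ with $v\in\Gamma$. Use the zero polynomial for all other committees. ■

## 3 Repairing a statistic

We first find one set, large under every distribution, on which $X$ has a good modulus of continuity.

**Theorem 3.1** *Let $X$ be universally weakly difference-bounded by $(b,c,e^{-s})$, where $s>0$. There is a set $G\subseteq Z^m$ with $P^m(G)\ge1-148m^4e^{-s/2}$ for every $P$, such that any $\omega,\chi\in G$ differing in $k\ge1$ coordinates satisfy*
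$$|X(\omega)-X(\chi)|\le2c\left(k+m\,e^{1-s/(2k)}\right).\tag{1}$$

**Proof:** Fix $z_*\in Z$. Given a sample and an ordering of $[m]$, overwrite the coordinates by $z_*$, one at a time, in that order. Call the ordering *good* for the sample if no step moves $X$ by more than $c$.

Draw the sample from $P^m$, and generate a uniform ordering by giving the coordinates independent uniform times in $[0,1]$. Condition on coordinate $j$ having time $\theta$. When it is overwritten, the other coordinates are independent of it and of each other. Each equals $z_*$ with probability $\theta$ and is otherwise drawn from $P$. By Lemma 2.1 and a union bound over $j$, the ordering fails to be good with probability at most $74m^4e^{-s}$.

Let $G$ consist of the samples for which less than an $e^{-s/2}/2$ fraction of orderings fail to be good. This set does not depend on $P$, and Markov's inequality gives the stated bound on its measure.

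Let $\omega,\chi\in G$ differ exactly on a set $I$ of size $k$, and put
$$\ell=\min\left\{m,\ \max\{k,\lceil m\,e^{1-s/(2k)}\rceil\}\right\}.$$
A uniform ordering has $I$ among its first $\ell$ places with probability $\binom\ell k/\binom mk$. This equals $1$ if $\ell=m$. Otherwise it is at least $(\ell/(em))^k\ge e^{-s/2}$. So some such ordering is good for both samples. After $\ell$ steps the two samples coincide, and hence $|X(\omega)-X(\chi)|\le2c\ell$. ■

**Proof of Theorem 1.6:** Take $s=Km$ and $c=\lambda/m$, and write $a=s/(2k)$. Since $e^{1-a}\le1/a$, the right side of (1) is at most $(2\lambda+4\lambda/K)k/m$.

Suppose that $|X|\le1$ and $\lambda\ge e$. If $a\ge2\ln\lambda$, then $2\lambda e^{1-a}\le2e^{1-a/2}\le8k/s$. If $a<2\ln\lambda$, then $|X(\omega)-X(\chi)|\le2\le8k(\ln\lambda)/s$.

With either choice of $\lambda'$, then, $X$ is $(\lambda'/m)$-Lipschitz on $G$ for the Hamming distance. We may assume $G$ is nonempty, since otherwise the claim is vacuous. The McShane extension
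$$Y(\omega)=\inf_{\chi\in G}\left(X(\chi)+\frac{\lambda'}m\operatorname{dist}(\omega,\chi)\right)$$
has the same Lipschitz constant and equals $X$ on $G$. ■

We next bound the differences and the bias of the bootstrap.

**Theorem 3.2** *Let $X$ be universally weakly difference-bounded by $(b,c,\delta)$, and put $\bar c=c+74m^3b\delta$. The bootstrap mean $Y$ on $N$ points is uniformly difference-bounded by $m\bar c/N$. Under every $P$, it satisfies $|\mathbf EY-\mu(P)|\le m^2\bar c/N$.*

**Proof:** Let $Q_0,Q_1,U,V$ be distributions with $Q_1-Q_0=(U-V)/N$, and put $\phi(\theta)=\mu((1-\theta)Q_0+\theta Q_1)$.

By the product rule, $N\phi'$ is a sum of $m$ expected differences of $X$. In each, one coordinate changes from a draw of $V$ to a draw of $U$. Similarly, $N^2\phi''$ is a sum of $m(m-1)$ expected mixed second differences. Each of these is a difference of two first differences with a second coordinate prescribed. Lemma 2.1 therefore gives
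$$|\phi'|\le m\bar c/N,\qquad|\phi''|\le2m^2\bar c/N^2.$$
The statistic $Y$ is $\mu$ evaluated at the empirical distribution, so the first bound proves the first claim.

For the second claim, let $P_l$ give mass $1/N$ to each of $\xi_1,\dots,\xi_l$ and distribute the remaining mass according to $P$. Given $\xi_1,\dots,\xi_{l-1}$, the increment $P_l-P_{l-1}$ has mean zero. The linear term in Taylor's formula thus has mean zero, and
$$|\mathbf E\mu(P_l)-\mathbf E\mu(P_{l-1})|\le m^2\bar c/N^2.$$
Now sum over $l$, using $P_0=P$ and $\mu(P_N)=Y$. ■

**Proof of Theorem 1.9:** Here $\bar c\le2/m$. So $Y$ has differences at most $2/N$ and bias at most $\epsilon/2$. Apply Theorem 1.2 to $Y$ and $-Y$ with $\tau=\epsilon/2$. ■

## 4 Statistics that cannot be repaired

We hide a bit in the distribution. The sample reveals the bit, but only through a few of its points. Someone who sees the sample can erase those points cheaply, and this will force large differences on any approximation.

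The remaining points verify the sharing without revealing it. Someone who must choose the distribution in advance cannot suppress the bit without failing this verification by a wide margin. Our statistic uses that margin to fall slowly to zero.

### 4.1 The construction

We keep the notation of Section 2.4. A *slice* is a pair $(\alpha,u)$, where $\alpha\in\mathbb F\setminus\{0\}$ and $u$ is a sharing. A *share* is a pair $(x,a)$, where $x=(v,i)$ is a cell and $a=(a_\Gamma)_{\Gamma\ni v}$ is a vector of polynomials of degree at most $t$. They *conflict* if $a(\alpha)\ne u_x$. A point of $Z$ consists of one slice and one share.

A *curve* is a polynomial $A(T)$ of degree at most $t$ whose coefficients are sharings. Its *phase* is $\sum_\Gamma A_\Gamma(0)$. The distribution $P_A$ picks $\alpha$ and $x$ uniformly and independently, and returns the slice $(\alpha,A(\alpha))$ together with the share $(x,A_x)$.

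Choose $\kappa\in(0,1]$ and set
$$q=m/t,\qquad p=1-e^{-q},\qquad R=mq\kappa^2/100.$$
We assume that
$$q\le1/3,\qquad rq\kappa\le1/2,\qquad m\ge10(r+1),\qquad R\ge8.\tag{2}$$

**Verification.** For $\omega\in Z^m$, define three scores.

- $S_1$ is the number of ordered pairs $j\ne l$ for which share $j$ conflicts with slice $l$, divided by $m-1$.
- $S_2$ is the number of repeats among the $m$ values of $\alpha$.
- $S_3$ is the number of repeats among the $m$ cells, minus its expectation for uniform cells.

The sum $S=S_1+S_2+S_3$ is uniformly difference-bounded by $4$. Each score has nonnegative mean under every $P$; for $S_3$ this follows from Lemma 2.4. Put
$$H=\min\{1,\max\{0,2-S/R\}\}.$$

**Decoding.** Take $r$ shares of the sample in distinct cells of a row $v\in\Gamma$. Combining their $\Gamma$-components with the coefficients of Lemma 2.6 gives a polynomial $\beta$, which we call a *candidate* for $\Gamma$ in row $v$. It is *accepted* if $\beta(\alpha)=u_\Gamma$ for at least $3m/4$ of the slices in the sample.

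Let $\hat\beta_\Gamma$ be the polynomial of degree at most $t$ that is an accepted candidate for $\Gamma$ in the most rows, with ties broken by a fixed order. Define
$$X=\begin{cases}H&\text{if }\sum_\Gamma\hat\beta_\Gamma(0)=0,\\-H&\text{otherwise.}\end{cases}\tag{3}$$
This statistic is symmetric and takes values in $[-1,1]$.

Two quantities govern its behavior. Given a set of occupied cells, call a row *complete* if at least $r$ of its cells are occupied.

**Definition 4.1** A number $\nu\ge1$ is a *quorum* if the following holds for all numbers $\gamma_x\in[0,1]$ whose average over the cells is at most $\kappa$. When each cell $x$ is occupied independently with probability $(1-\gamma_x)p$, every committee has at least $\nu$ complete rows in expectation.

**Definition 4.2** A sample point occupies the cell of its share. The *excess* of a row is the number of sample points in that row outside its $r-1$ lowest-numbered occupied cells. The *exposure* $\Psi$ of the sample is the minimum, over committees, of the total excess of their rows.

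Only complete rows have positive excess, and adding a point never decreases $\Psi$.

### 4.2 The general bound

**Theorem 4.3** *Assume (2), let $\nu$ be a quorum, and put*
$$\delta=\exp\left(-\frac{R^2}{32m}\right)+|\mathcal G|\left(m^re^{-m/50}+6\nu^2e^{-\nu}\right).\tag{4}$$

1. *The statistic $X$ is universally strongly difference-bounded by $(2,4/R,\delta)$.*
2. *If $A$ has phase $\sigma\in\{0,1\}$, then $\Pr(X=(-1)^\sigma)\ge1-\delta$ under $P_A$.*
3. *Let $N\le t$, and suppose that $N$ independent uniform cells have $\Psi\le D$ with probability at least $9/10$. Let $W\colon Z^N\to[0,1]$ be uniformly difference-bounded by $c$. Suppose $\mathbf EW\ge2/3$ under every $P_A$ of phase $0$, and $\mathbf EW\le1/3$ under every $P_A$ of phase $1$. Then $c\ge1/(15D)$.*

**Proof of Part 1:** Fix any $P$. Suppose first that $\mathbf ES\ge3R$. By Theorem 1.2, we have $S\ge5R/2\ge2R+4$ except with probability $\exp(-R^2/(32m))$. In that event, $X$ vanishes at the sample and at all its neighbors.

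From now on suppose that $\mathbf ES<3R$, so that each score has mean less than $3R$. Since $3R<mq/32$, Part 1 of Lemma 2.4 gives
$$\text{every set of at most }t\text{ values of }\alpha\text{ has probability less than }1/2.\tag{5}$$

Call a share *reliable* if it conflicts with a slice drawn from $P$ with probability at most $1/(20r)$. A share and a slice drawn independently conflict with probability $\mathbf ES_1/m$. By Markov's inequality, the unreliable shares have total probability at most $60rR/m\le\kappa/2$.

Let $w_x$ be the probability of drawing a reliable share in cell $x$, and let $\gamma_x=(1-tw_x)_+$. Apply Part 2 of Lemma 2.4 to the law of the cell, and add the unreliable mass. This gives
$$\frac1t\sum_x\gamma_x\le\sqrt{\frac{24R}{mq}}+\frac\kappa2\le\kappa.$$
In a Poisson sample, the cells receive reliable shares independently, with probabilities
$$1-e^{-mw_x}\ge1-e^{-q(1-\gamma_x)}\ge(1-\gamma_x)p.$$
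So each committee has, in expectation, at least $\nu$ rows completed by reliable shares.

Fix a committee $\Gamma$. Define the *agreement* of a polynomial $\beta$ to be $\Pr(\beta(\alpha)=u_\Gamma)$, for a slice drawn from $P$. By Lemma 2.6 and a union bound, any candidate formed from reliable shares has agreement at least $0.95$. Such a candidate exists because $\nu>0$; call it $\beta^*_\Gamma$. Any other polynomial of degree at most $t$ coincides with $\beta^*_\Gamma$ at no more than $t$ points. By (5), its agreement is at most $0.55$. In particular, all candidates formed from reliable shares equal $\beta^*_\Gamma$.

Call a sample *good* if the following hold for every $\Gamma$.

(a) At least three rows of $\Gamma$ are completed by reliable shares.

(b) The polynomial $\beta^*_\Gamma$ agrees with at least $0.85m$ slices of the sample.

(c) Every other candidate for $\Gamma$ agrees with fewer than $0.65m+r$ slices of the sample.

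For fixed $\Gamma$, Lemmas 2.2 and 2.3 show that (a) fails with probability at most $6\nu^2e^{-\nu}$. By Theorem 1.2, (b) fails with probability at most $e^{-m/50}$. For (c), condition on the $r$ points forming a candidate. The other $m-r$ slices are independent of them, so each set of $r$ indices contributes at most $e^{-m/50}$. Since $\binom mr+1\le m^r$, the sample is good with probability at least $1-\delta$.

Now replace one point of a good sample by an arbitrary point of $Z$. Each agreement count moves by at most one, and $r+1\le m/10$. So $\beta^*_\Gamma$ is still an accepted candidate in at least two rows. Any other accepted candidate must use the new share, and so occurs in at most one row. Hence $\hat\beta_\Gamma=\beta^*_\Gamma$ both before and after the change. The sign in (3) is unchanged, and $H$ moves by at most $4/R$. □

**Proof of Part 2:** Under $P_A$ we have $S_1=0$, $\mathbf ES_2\le1$ and $\mathbf ES_3=0$. By Theorem 1.2, $H=1$ except with probability $\exp(-R^2/(32m))$. We are in the second case of Part 1. The polynomial $A_\Gamma$ has agreement $1$, so $\beta^*_\Gamma=A_\Gamma$. On a good sample, the sign in (3) is therefore $(-1)^\sigma$. □

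**Proof of Part 3:** Choose $A$ uniformly among the curves of phase $\sigma$, and draw $\xi\sim P_A^N$. Pick a committee $\Gamma$ attaining the minimum in $\Psi$, by a rule that depends only on the cells. For each point counted in its excess, replace the share $(x,a)$ by $(x,0)$. Call the result $\xi^\circ$. At most $\Psi$ points have changed, so
$$|\mathbf EW(\xi)-\mathbf EW(\xi^\circ)|\le cD+1/10.\tag{6}$$

We claim that the law of $\xi^\circ$ is the same for $\sigma=0$ and $\sigma=1$. Condition on the cells and on $\alpha_1,\dots,\alpha_N$, which are independent of $A$. Let $J$ be the set of occupied cells whose shares were kept. It has fewer than $r$ cells in each row of $\Gamma$. Take $u^\circ$ from Lemma 2.6, and consider the curve
$$B(T)=u^\circ\prod_{j=1}^N(1-T/\alpha_j).$$
It has degree $N\le t$ and phase $1$. It vanishes at every $\alpha_j$, and $B_x=0$ for $x\in J$. So $A\mapsto A+B$ is a bijection from curves of phase $0$ to curves of phase $1$ that leaves $\xi^\circ$ unchanged. This proves the claim.

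Applying (6) to both phases gives $1/3\le2cD+1/5$, so $c\ge1/(15D)$. ■

### 4.3 Choosing the parameters

A single committee is enough for the bound on sample size.

**Proof of Theorem 1.10:** Take $\mathcal G=\{[n]\}$, $r=d+1$ and $\kappa=1/8$. Put $q_0=102400\,\epsilon$ and $n=\lfloor m/(2rq_0)\rfloor$. For $C$ large, we have $q_0\le q\le2q_0$, the conditions (2) hold, and $R\ge16\epsilon m$.

Write $s=\epsilon^dm$. If the $\gamma_x$ average at most $1/8$, at least half the rows have $\sum_x\gamma_x\le r/2$. Each such row has $r$ cells with $\gamma_x\le1/2$, and each of those cells is occupied with probability at least $p/2\ge q/3$. The expected number of complete rows is thus at least
$$\frac n2\left(\frac q3\right)^r=\frac m{12r}\left(\frac q3\right)^d\ge2s.$$
So $\nu=2s$ is a quorum. Since $r=O(\ln m)$, the value in (4) is at most
$$e^{-8s}+m^re^{-m/50}+24s^2e^{-2s}\le e^{-s}.$$

Our statistic is $4\epsilon$ times the one in (3). By Part 1 of Theorem 4.3, it has the required parameters. By Part 2, $\mu(P_A)\ge3\epsilon$ in phase $0$, and $\mu(P_A)\le-3\epsilon$ in phase $1$.

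We have $t\ge m/(2q_0)$, so the conclusion holds if $N>t$. Suppose $N\le t$. A point counts toward $\Psi$ only if $d$ other cells of its row are occupied. Hence
$$\mathbf E\Psi\le N\binom{2d+1}{d}\left(\frac Nt\right)^d\le N\left(\frac{4N}t\right)^d,$$
and we may take $D=10N(4N/t)^d$. Apply Part 3 of Theorem 4.3 to $(Y+2\epsilon)/(4\epsilon)$, truncated to $[0,1]$. This gives $\Lambda/(4\epsilon N)\ge1/(15D)$, and therefore
$$N\ge\frac t4\left(\frac{\epsilon}{40\Lambda}\right)^{1/d}.\qquad\blacksquare$$

The factor $\ln\lambda$ in Theorem 1.7 needs many committees. We take so many that some committee usually has few complete rows, but not so many that one is likely to have fewer than three.

**Proof of Theorem 1.7:** Taking $C$ large makes $1/K$, $\lambda$, $m$ and $s=Km$ as large as we need.

Suppose first that $\lambda\ge(\ln\lambda)/K$. Let $Z=\{0,1\}$ and $X=\min\{1,(\lambda/m)\sum_j\omega_j-1\}$. The point mass at $0$ forces $Y(0,\dots,0)\le-1/2$. Under the Bernoulli law with mean $20/\lambda$, Chebyshev's inequality puts $\sum_j\xi_j$ in $[2m/\lambda,38m/\lambda]$ with probability at least $0.9$. So $Y\ge1/2$ at some sample with at most $38m/\lambda$ ones. This gives $\lambda'\ge\lambda/38$, which suffices.

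Otherwise $\lambda<K^{-2}$, and it is enough to show that $\lambda'=\Omega(K^{-1}\ln\lambda)$. Replacing $\lambda$ by $\min\{\lambda,K^{-1/4}\}$ reduces $\ln\lambda$ by a factor of at most $8$. So we may assume that
$$\ln^4(1/K)\le\lambda\le K^{-1/4}.$$

**The rows.** For $2\le r\le\sqrt m$, take $n=\lceil5m/r\rceil$, so that $q=1/10-O(r/m)$ and $q\in[1/20,1/10]$. In a Poisson sample of uniform cells, the rows are independent. The number $V$ of occupied cells in a row is binomial with parameters $2r$ and $p$, so
$$\Pr(V=j+1)\le\tfrac12\Pr(V=j)\qquad(j\ge r).\tag{7}$$

Let $\pi=\Pr(V\ge r)$ and $h=n\pi$. By (7) and Stirling's formula, $h$ is within constant factors of $mr^{-3/2}\zeta^r$, where $\zeta=4e^{-1/10}(1-e^{-1/10})<0.35$. So $h$ is of order $m$ at $r=2$, changes by a bounded factor at each step, and falls below $s$ within $O(\ln(1/K))$ steps. We can therefore choose $r=O(\ln(1/K))=O(\lambda^{1/4})$ with
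$$s\lambda^{1/5}\le h=O(s\lambda^{1/5}).$$

Put $\theta=\sqrt{s/h}$ and $\kappa=\theta^2/(2r)$. Then $\theta\le\lambda^{-1/10}$ and $\theta=\Omega(\lambda^{-1/10})$. It follows that
$$\pi=O(K\lambda^{9/20})\le\theta/3,\qquad R=\Omega(m\lambda^{-9/10})\ge4m/\lambda,$$
and the conditions (2) hold.

**The committees.** Let $M=\lceil(1+\theta)h\rceil$, so that $M\le3h\le n$. Draw $\lfloor e^{\theta h-5s}\rfloor$ independent subsets of $[n]$, each containing each row independently with probability $\theta$. Let $\mathcal G$ consist of those with at least $\theta(n-M)-1$ rows.

In Definition 4.1, we may occupy each cell with probability $p$ and then erase cell $x$ with probability $\gamma_x$. A row is therefore complete with probability at least $\pi(1-\sum_x\gamma_x)$, the sum being over its cells. So the expected number of complete rows in a committee $\Gamma$ is at least
$$\pi(|\Gamma|-\kappa t)\ge\theta h-\pi\theta M-1-\theta^2h\ge\theta h-3s.$$
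Thus $\nu=\theta h-3s$ is a quorum.

We now bound (4). Its first term is at most $\exp(-m/(2\lambda^2))\le e^{-2s}$. Since $\theta h=O(K\lambda^{1/10}m)$ and $r=O(\ln m)$, we have $|\mathcal G|m^re^{-m/50}\le e^{-2s}$. Finally, $6|\mathcal G|\nu^2e^{-\nu}\le6m^2e^{-2s}$. Hence $\delta\le8m^2e^{-2s}\le e^{-s}$. For any nonempty outcome $\mathcal G$, then, $X$ is universally strongly difference-bounded by $(2,\lambda/m,e^{-Km})$.

**The exposure.** Let $k=\lceil9s/\ln(1/\theta)\rceil$. Then $k\le s$ and $k=O(s/\ln\lambda)$.

Fix a set $L$ of $M$ rows. One random subset meets $L$ in exactly $k$ rows with probability at least
$$\binom Mk\theta^k(1-\theta)^M\ge\left(\frac{\theta h}{s}\right)^ke^{-(\theta+\theta^2)M}\ge e^{9s}\,e^{-\theta h-3s}.$$
Here we used $\theta h/s=1/\theta$. Independently, with probability at least $1/2$, the subset has at least $\theta(n-M)-1$ rows outside $L$, and so belongs to $\mathcal G$. We drew at least $e^{\theta h-5s}/2$ subsets. So, except with probability $\exp(-e^s/4)$, some committee meets $L$ in at most $k$ rows. The same bound holds for smaller sets $L$.

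Now let $L$ be the set of complete rows in a Poisson sample of uniform cells. Chebyshev's inequality gives $\Pr(|L|>M)\le1/(\theta^2h)=1/s$. By averaging, we can fix $\mathcal G$ so that, with probability at least $0.96$, some committee has at most $k$ complete rows. Select such a committee as a function of $L$.

By (7), $\mathbf E(V-r+1\mid V\ge r)\le4$. An occupied cell holds $q/p\le5/4$ points on average. Given $L$, the selected committee therefore has expected excess at most $5k$. By Markov's inequality, $\Pr(\Psi>500k)\le0.05$ for the Poisson sample. By Lemma 2.2, this probability is at most $0.1$ for a sample of size $m$.

Finally, let $W$ be $Y+1/2$, truncated to $[0,1]$. By Part 2 of Theorem 4.3 and the hypothesis on $Y$, its mean is at least $3/4-\delta\ge2/3$ in phase $0$, and at most $1/3$ in phase $1$. Part 3, with $N=m$ and $D=500k$, gives
$$\frac{\lambda'}m\ge\frac1{7500k}=\Omega\left(\frac{\ln\lambda}{Km}\right).\qquad\blacksquare$$

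## 5 Privacy and learning

Hall, Rinaldo and Wasserman [12] call a randomized procedure *$(\rho,\delta)$-randomly differentially private* if, under every $P$, redrawing one sample point changes all output probabilities by a factor of at most $e^\rho$, except with probability $\delta$. Ordinary $(\rho,\eta)$-differential privacy requires this for all neighboring samples, up to an additive error $\eta$.

Below, a *testing problem* is a pair of families of distributions. A test *solves* it if it names the correct family with probability at least $2/3$ under each of these distributions.

**Corollary 5.1** *Let $(C\ln m)/m\le K\le1/C^2$.*

1. *For $\ln^4(1/K)\le\lambda\le K^{-1/4}$, some testing problem has a $(2\lambda/m,e^{-Km})$-randomly private solution on $m$ points, while every $(\rho,\eta)$-private solution on $m$ points with $\rho\le1$ has $\rho+\eta=\Omega((\ln\lambda)/(Km))$.*
2. *For $\rho=1/(2m\sqrt K)$, some testing problem has a $(\rho,e^{-Km})$-randomly private solution on $m$ points, while every $(\rho,\rho)$-private solution needs $\Omega(mK^{-1/6})$ points.*

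**Proof:** The problem is to find the phase of $P_A$. Add Laplace noise of scale $1/2$ to the statistic (3), and report the sign. By Theorem 4.3, this solves the problem and is $(8/R,\delta)$-randomly private.

The acceptance probability of a $(\rho,\eta)$-private test is uniformly difference-bounded by $e^\rho-1+\eta\le2\rho+\eta$. So $2\rho+\eta\ge1/(15D)$ whenever Part 3 of Theorem 4.3 applies.

For Part 1, use the parameters from the second case in the proof of Theorem 1.7. For Part 2, use those of Theorem 1.10 with $d=2$ and $\epsilon=\sqrt K$. There $t=\Omega(m/\sqrt K)$, and $D=160N^3/t^2$ for $N\le t$. ■

For learning with a distribution-free guarantee on expected risk, there is no such separation. A learner need not imitate a given statistic, and its guarantee also applies to the empirical distribution. The latter observation is used by Shalev-Shwartz, Shamir, Srebro and Sridharan [19].

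**Corollary 5.2** *Consider a learning algorithm with losses in $[0,1]$ whose expected excess risk over a class $\mathcal H$ is at most $\epsilon$ under every $P$. Suppose its loss at each fixed test point is universally weakly difference-bounded by $(1,c,\delta)$, and put $\bar c=c+74m^3\delta$. Run it on $m$ draws, with replacement, from the training set. The resulting algorithm has expected excess risk at most $\epsilon+\bar c$. Its loss at each test point, averaged over the draws, is uniformly difference-bounded by $\bar c$.*

**Proof:** The stability claim is Theorem 3.2 with $N=m$. Applying the guarantee to the empirical distribution shows that the averaged training error is within $\epsilon$ of the best training error in $\mathcal H$. The mean of the latter is at most the best risk in $\mathcal H$. Exchanging a training point with a test point shows that expected risk exceeds expected training error by at most $\bar c$. ■

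## 6 Open questions

**Question 6.1** What is the exact cost of repair when $\lambda<\ln^4(1/K)$?

Theorems 1.6 and 1.7 match outside this range. They determine the largest possible ratio $\lambda'/\lambda$ only up to a power of $\ln(1/K)$, and we do not know whether it reaches order $1/K$.

**Question 6.2** How many points does a uniformly stable estimator need at accuracy $\epsilon$ of order $\sqrt{(\ln m)/m}$?

Theorems 1.9 and 1.10 place the answer between $m^{5/4-o(1)}$ and $m^{3/2}$.

**Question 6.3** Does a natural statistic show the same separation?

Ours is artificial, and the set $Z$ in Theorem 1.7 is very large. How does the cost of repair depend on $|Z|$?
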